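# Bootstrap tests for the error distribution in linear models with proportionally many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neumeyer, Dette and Nagel proved consistency of the parametric bootstrap for the empirical process of residuals in a linear model of fixed dimension with leverages of order $1/n$. We allow the number $p$ of parameters to be proportional to $n$. The error densities are assumed to be smooth with exponentially decaying tails, and their parameter must be identifiable from moments of the residuals. The M-estimator has a smooth, strongly convex loss. For least squares the only further condition on the design is that the leverages stay away from one. For other M-estimators we add a delocalization condition, which is verified for small leverages, block designs and sub-Gaussian random designs. We show that the residual process, centred at its expectation, is tight at rate $\sqrt n$. We describe its limit points, which need not be Gaussian, and prove that a recentred bootstrap test has the correct asymptotic level. Without recentring the bootstrap is consistent if $p=o(n)$, and an example shows that this range cannot be enlarged.

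AMS Classification: 62J05, 62G09, 62G10, 60F17

Keywords and Phrases: goodness-of-fit, residual process, parametric bootstrap, M-estimation, high-dimensional linear model, Poincaré inequality

## 1 Introduction

Much of the inference in the linear model
$$Y=X\beta+\varepsilon,\qquad X\in\mathbb R^{n\times p}, \tag{1.1}$$
rests on an assumption about the common distribution function $F$ of the independent errors $\varepsilon_1,\dots,\varepsilon_n$. Given a family $\mathcal F=\{F_\vartheta\mid\vartheta\in\Theta\}$, one therefore wants to test
$$H_0:F\in\mathcal F\quad\text{against}\quad H_1:F\notin\mathcal F .$$
The usual tests compare the empirical distribution function $\widehat F_n$ of the residuals with a fitted member of $\mathcal F$ through the process
$$\widehat S_n=\sqrt n\,(\widehat F_n-F_{\widehat\vartheta}). \tag{1.2}$$
Critical values come from a martingale transformation [Khmaladze and Koul (2004)] or from resampling [Koul and Lahiri (1994), Neumeyer and Van Keilegom (2019)]. Neumeyer, Dette and Nagel (2004, Theorems 2.1 and 2.3) established weak convergence of (1.2) and consistency of the parametric bootstrap for M-estimators, when $p$ is fixed and all leverages are $O(1/n)$.

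For growing $p$ the residual process was studied by Portnoy (1986) and Mammen (1996). Mammen derived a stochastic expansion and found a bias which exceeds the random fluctuations when $p^2/n\to\infty$. Chen and Lockhart (2001) obtained the classical limit for least squares with an intercept if $p^3\log^2p/n\to0$, and Neumeyer and Selk (2025) treat functional covariates. These works concern situations in which the residuals approximate the errors.

This approximation is lost when $p$ is proportional to $n$, and the standard resampling schemes then fail for inference on $\beta$ [El Karoui and Purdom (2018)]. In that regime, first order descriptions of the residuals are known for random designs [El Karoui (2013), Bellec and Shen (2022)]. So are central limit theorems for linear functionals of the estimator [Lei, Bickel and El Karoui (2018), Louart (2026)]. For normal errors the scaled least squares residuals are pivotal, so that simulation is exact [see Shah and Bühlmann (2018)], but this argument does not extend to families with a shape parameter. We are not aware of a functional limit theorem or a bootstrap theorem for $\widehat F_n$ with non-normal errors in the proportional regime.

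The purpose of this paper is to provide both. We compare $\widehat F_n$ with its expectation under the fitted model, and prove under the assumptions of Section 2 that the parametric bootstrap for this recentred process is consistent with $p$ as large as a fixed fraction of $n$ below one. For the process (1.2) itself we prove consistency whenever $p=o(n)$, and show that it can fail as soon as $p/n$ has a positive limit. The price is that our conditions on the loss and on the errors are stronger than those of Neumeyer, Dette and Nagel. Median regression and polynomial tails are not covered, and we use a specific estimator of $\vartheta$.

The main difficulty is tightness. The Poincaré inequality alone gives uniform bounds of order about $n^{-1/3}$ for an empirical distribution function [Bobkov and Götze (2010)]. We reach $n^{-1/2}$ by integrating each residual by parts with respect to its own error, on every dyadic scale. Several known tools enter:

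- the second order Stein formula [Bellec and Zhang (2021)];
- moment bounds through Stein identities, and second order Poincaré inequalities [Chatterjee (2007, 2009)], which Lei, Bickel and El Karoui (2018) applied to M-estimators;
- the leave-one-out analysis of El Karoui (2013);
- the link between bootstrap consistency and regularity under local parameters [Beran (1997)].

Section 2 contains the assumptions and the main results. Section 3 draws a consequence for nonparametric regression, and Section 4 gives two examples. The proofs are collected in the Appendix.

## 2 Testing the error distribution in linear models of large dimension

### 2.1 Estimators and assumptions

The design $X$ is non-random and has rank $p=p_n$. Its hat matrix is $H=X(X^TX)^{-1}X^T$. Functions act on vectors coordinatewise, $\circ$ is the coordinatewise product, and $|\cdot|$ is the Euclidean norm. The M-estimator $\widehat\beta$ solves $X^T\psi(Y-X\widehat\beta)=0$. The residual vector $r=Y-X\widehat\beta$ is a function of $\varepsilon$ alone. We put
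$$\widehat F_n(y)=\frac1n\sum_{i=1}^nI\{r_i\le y\},\qquad \bar F_{n,\vartheta}(y)=E_\vartheta[\widehat F_n(y)],$$
$$D=\operatorname{diag}(\psi'(r)),\qquad K=X(X^TDX)^{-1}X^T .$$
The function $\bar F_{n,\vartheta}$ does not depend on $\beta$. It can be simulated to any accuracy, and we treat it as known.

Fix a twice continuously differentiable function $q=(q_1,\dots,q_k)^T$ on $\mathbb R$ with bounded second derivative. Let $\widehat\vartheta$ be a measurable minimizer over $\Theta$ of
$$\Big|\int q\,d\widehat F_n-\mu_n(\vartheta)\Big|,\qquad \mu_n(\vartheta)=\int q\,d\bar F_{n,\vartheta}.$$
This is an indirect inference estimator in the sense of Gouriéroux, Monfort and Renault (1993). For least squares and $q(x)=x^2$ it matches the error variance to $|r|^2/(n-p)$. A simple null hypothesis is included by omitting everything that refers to $q$ and $\widehat\vartheta$.

In the following assumptions $\kappa\in(0,1)$ is a constant.

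**[B 1]** $\max_iH_{ii}\le1-\kappa$.

**[B 2]** $\psi\in C^3(\mathbb R)$, $\psi(0)=0$, $\kappa\le\psi'\le1/\kappa$, and $\psi''$, $\psi'''$ are bounded.

**[B 3]** The set $\Theta\subset\mathbb R^k$ is compact and convex with non-empty interior. The densities are $f_\vartheta=e^{-V_\vartheta}$ with $V_\vartheta\in C^3(\mathbb R)$ and
$$|V_\vartheta''|,\ |V_\vartheta'''|\le1/\kappa,\qquad \operatorname{sign}(x)V_\vartheta'(x)\ge\kappa\quad\text{for }|x|\ge1/\kappa .$$
The score $s_\vartheta(x)=-\partial V_\vartheta(x)/\partial\vartheta$ is jointly continuous and bounded by a fixed polynomial in $|x|$. Moreover $E_\vartheta[\psi(\varepsilon_1)]=0$ for all $\vartheta$.

**[B 4]** For $\varphi\in C_c^\infty(\mathbb R)$ and for $\varphi=q_1',\dots,q_k'$ we have, under the true parameter,
$$n^{-1/2}\max_i\big|\psi''(r_i)\,(K\varphi(r))_i\big|=o_P(1).$$

**[B 5]** For all large $n$ and all $\vartheta,\vartheta'\in\Theta$, $\ |\mu_n(\vartheta)-\mu_n(\vartheta')|\ge\kappa|\vartheta-\vartheta'|$.

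Assumption [B 1] permits $p$ to be as large as $(1-\kappa)n$. The smoothness and tail conditions in [B 3] hold, for instance, for normal and logistic laws and for finite normal location mixtures. The last two assumptions can be checked as follows.

**Proposition 2.1** *Assume [B 1]–[B 3].*

**(a)** *Assumption [B 4] holds in each of the following cases.*

1. *The function $\psi$ is linear.*
2. *$\max_iH_{ii}\to0$.*
3. *$p=o(n)$ and the model contains an intercept.*
4. *$X$ is block diagonal, and the largest block has $o(n)$ rows.*
5. *The rows $x_i^T$ are random, independent, and independent of the errors, with $P(|x_i^Tb|>t|b|)\le2e^{-\kappa t^2}$ for all $b$ and $t>0$. With probability tending to one, [B 1] holds and $\lambda_{\min}(X^TX)\ge\kappa n$.*

*In case 5 the claim is that every subsequence has a further subsequence along which [B 1] and [B 4] hold for almost all realizations of the designs. In cases 2–5, [B 4] holds even without the factor $\psi''(r_i)$.*

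**(b)** *Assumption [B 5] holds, possibly with a smaller $\kappa$, in each of the following cases.*

1. *$\psi$ is linear, $k=1$, $q(x)=x^2$, and the derivative of $\operatorname{Var}_\vartheta(\varepsilon_1)$ does not vanish on $\Theta$.*
2. *$F_\vartheta=F_1(\cdot/\vartheta)$, $\Theta\subset(0,\infty)$, and $q(x)=\int_0^x\psi$.*
3. *$p=o(n)$, and $\vartheta\mapsto\int q\,dF_\vartheta$ satisfies the inequality in [B 5].*

Case 5 of part (a) includes matrices with independent, identically distributed, standardized sub-Gaussian entries and $p/n\to\gamma\in(0,1)$. Indeed, the smallest singular value of such a matrix exceeds $c\sqrt n$ outside an event of exponentially small probability [Rudelson and Vershynin (2009)]. Applied after deleting one row, this also gives [B 1].

### 2.2 Asymptotic analysis of the residual process

Let
$$G_{n,\vartheta}=\sqrt n\,(\widehat F_n-\bar F_{n,\vartheta}).$$
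Weak convergence refers to $\ell^\infty(\mathbb R)$, with the usual conventions on outer expectations. We write $C_0$ for the space of continuous functions vanishing at $\pm\infty$. The designs for different $n$ are unrelated, so limits exist only along subsequences.

**Theorem 2.2** *Assume [B 1]–[B 3].*

**(a)** $\sup_n\sup_{\vartheta\in\Theta}E_\vartheta\|G_{n,\vartheta}\|_\infty^2<\infty$.

**(b)** *Let $\vartheta$ be an interior point at which [B 4] holds. Every subsequence has a further subsequence along which, for all sequences $\vartheta_n=\vartheta+O(n^{-1/2})$, the process $G_{n,\vartheta_n}$ converges weakly under $P_{\vartheta_n}$ to one and the same limit*
$$W=Z+\sum_{j\ge1}c_j\,(\eta_j-E\eta_j).$$
*Here $Z$ is a centred Gaussian element of $C_0$, the $c_j\in C_0$ are non-random, and the $\eta_j\sim F_\vartheta$ are independent of each other and of $Z$. All $c_j$ vanish in cases 2–5 of Proposition 2.1(a).*

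**(c)** *If $p=o(n)$ and the model contains an intercept, then under $P_\vartheta$, uniformly in $y$,*
$$G_{n,\vartheta}(y)=\frac1{\sqrt n}\sum_{i=1}^n\Big(I\{\varepsilon_i\le y\}-F_\vartheta(y)+f_\vartheta(y)\frac{\psi(\varepsilon_i)}{E_\vartheta[\psi'(\varepsilon_1)]}\Big)+o_P(1).$$

Part (c) is the expansion known for fixed $p$ [Koul (2002)]. Throughout the range $p=o(n)$, the dimension thus affects only the centring.

### 2.3 The parametric bootstrap

We base the test on
$$\widetilde S_n=\sqrt n\,(\widehat F_n-\bar F_{n,\widehat\vartheta}),\qquad T_n=N(\widetilde S_n).$$
Here $N$ is either the supremum norm or the norm of $L^2(\nu)$, for a fixed finite measure $\nu$ with positive density. These choices give statistics of Kolmogorov–Smirnov and Cramér–von Mises type.

Draw independent $\varepsilon_i^*\sim F_{\widehat\vartheta}$ and put $Y^*=X\widehat\beta+\varepsilon^*$. Compute $\widetilde S_n^*$, $\widehat S_n^*$ and $T_n^*$ from $Y^*$, re-estimating both $\beta$ and $\vartheta$. Let $c^*_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile of $T_n^*$. We write $\mathcal L^*$ for conditional laws given the data, and $d_{BL}$ for the bounded Lipschitz distance.

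**Theorem 2.3** *Assume [B 1]–[B 3] and [B 5]. In (a)–(c) let $F=F_\vartheta$ for an interior point $\vartheta$ at which [B 4] holds.*

**(a)** $d_{BL}\big(\mathcal L^*(\widetilde S_n^*),\mathcal L(\widetilde S_n)\big)=o_P(1)$.

**(b)** $P(T_n>c^*_{1-\alpha})\to\alpha$ *for every $\alpha\in(0,1)$.*

**(c)** *If $p=o(n)$, then also* $d_{BL}\big(\mathcal L^*(\widehat S_n^*),\mathcal L(\widehat S_n)\big)=o_P(1)$.

**(d)** *For every error distribution, $c^*_{1-\alpha}$ is bounded by a constant for large $n$. Hence the power tends to one whenever $\sqrt n\inf_{\vartheta'}N(\widehat F_n-\bar F_{n,\vartheta'})\to\infty$ in probability. If $p=o(n)$, this holds for every fixed $F\notin\mathcal F$ with finite variance and $\int\psi\,dF=0$.*

**Remark 2.4** **(a)** For least squares [B 4] is void. Thus, given [B 3] and [B 5], the test has the correct asymptotic level for every sequence of designs with leverages bounded away from one.

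**(b)** In Theorem 2.3(c) the process $\widehat S_n$ need not be tight, because its bias may diverge. The bootstrap reproduces this bias up to $o_P(1)$.

**(c)** If $p$ is proportional to $n$, some alternatives cannot be detected from residuals at all. When the observations come in pairs with separate means, the residuals depend only on differences of errors. They then have the same law for $\varepsilon$ and $-\varepsilon$.

## 3 A consequence for nonparametric regression

Consider the model $Y_i=m(t_i)+\varepsilon_i$, fitted by a series estimator with design matrix $X$. Since $p$ may be proportional to $n$, the estimator can be undersmoothed so heavily that it is not even consistent.

**Corollary 3.1** *Under their respective assumptions, parts (a)–(c) of Theorem 2.3 remain valid in this model if*
$$\min_b\sum_{i=1}^n\big(m(t_i)-(Xb)_i\big)^2\to0 .$$

For example, let $t_i\in[0,1]$ with largest gap tending to zero, and fit a constant to each group of two or three neighbouring points. This is a block design with leverages at most $1/2$. If $m$ is Hölder continuous with exponent $s\in(1/2,1]$, the sum is at most a constant times the $(2s-1)$th power of the largest gap. The test therefore has the correct level without any derivative of $m$. We do not claim that this smoothness condition is optimal.

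## 4 Two examples

### 4.1 A limit which is not Gaussian

Take least squares with $p=1$ and $X=(\sqrt n,1,\dots,1)^T$, so that $H_{11}\to1/2$. Then
$$\sqrt n(\widehat\beta-\beta)=\frac{\varepsilon_1}2+\frac1{2\sqrt n}\sum_{i\ge2}\varepsilon_i+o_P(1).$$
The classical expansion for a shift in location shows that the limit in Theorem 2.2(b) is a Gaussian process plus the independent term $f_\vartheta\,\eta_1/2$. The series in that theorem therefore cannot be omitted.

### 4.2 Failure of the bootstrap without recentring

Let $\psi(x)=x$, $q(x)=x^2$ and $F_\vartheta=\frac12\mathcal N(-\vartheta,1)+\frac12\mathcal N(\vartheta,1)$. Let the columns of $X$ be the indicators of $p\le n/2$ disjoint pairs of observations.

**Proposition 4.1** *There is a $\vartheta>0$ with the following property. If $\Theta=[\vartheta/2,2\vartheta]$ and $p/n\to\gamma\in(0,1/2]$, then [B 1]–[B 5] hold, but*
$$\liminf_{n\to\infty}P_\vartheta\Big(d_{BL}\big(\mathcal L^*(\|\widehat S_n^*\|_\infty),\mathcal L(\|\widehat S_n\|_\infty)\big)\ge\tfrac34\Big)>0 .$$
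*The same is true for the Kolmogorov distance.*

Hence the condition $p=o(n)$ in Theorem 2.3(c) cannot be weakened.

## A Appendix: Proofs

### A.1 Auxiliary results

In this subsection [B 1]–[B 3] are assumed. All constants are independent of $n$, $X$ and $\vartheta$, and we omit the index $\vartheta$. We write $\|A\|_m=(E|A|^m)^{1/m}$, and $\partial_i,\nabla$ denote derivatives with respect to $\varepsilon$. Further, $G_n[g]=n^{-1/2}\sum_i(g(r_i)-Eg(r_i))$.

By [B 3], $|V'(x)|\le C(1+|x|)$, $f(x)\le Ce^{-\kappa|x|}$, and $f$ is bounded below on compact sets. Muckenhoupt's criterion and tensorization [Bakry, Gentil and Ledoux (2014), Chapter 4] give the Poincaré inequality
$$\|A-EA\|_m\le C\|\nabla A\|_m,\qquad m=2,4, \tag{A.1}$$
for functions $A$ of $\varepsilon$. The case $m=4$ follows by applying the case $m=2$ to $(A-EA)^2$. For a smooth vector field $u$ and $\zeta=\sum_i(V'(\varepsilon_i)u_i-\partial_iu_i)$, integration by parts gives
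$$E[\zeta A]=E[u^T\nabla A],\qquad E\zeta^2=E\sum_iV''(\varepsilon_i)u_i^2+E\operatorname{tr}\big((\nabla u)^2\big). \tag{A.2}$$
All functions to which we apply (A.2) have polynomial growth, so there are no boundary terms.

**Lemma A.1** *The map $\varepsilon\mapsto r$ is $C^3$, vanishes at $0$, and has Jacobian $J=I-KD$. We have*
$$\|K\|_{op},\ \|J\|_{op}\le1/\kappa,\qquad J_{ii}\ge\kappa^3,\qquad J_{ij}J_{ji}\ge0 .$$
*The functions $a_i=1/J_{ii}$ and $b_i=\partial_ia_i$ are bounded by $C$, and the maps $a,b:\mathbb R^n\to\mathbb R^n$ are $C$-Lipschitz. For $g\in C^2$,*
$$\nabla G_n[g]=\frac{J^Tg'(r)}{\sqrt n},\qquad \nabla^2G_n[g]=\frac{J^T\operatorname{diag}\big(g''(r)-\psi''(r)\circ Kg'(r)\big)J}{\sqrt n}. \tag{A.3}$$
*For every measurable $\varphi\ge0$,*
$$E\big[(1+\varepsilon_i^2)\varphi(r_i)\mid\varepsilon_j,\ j\ne i\big]\le C\int\varphi(x)\,dx . \tag{A.4}$$

**Proof:** The first assertion follows from strong convexity and the implicit function theorem. Let $\Pi$ be the orthogonal projection onto the range of $D^{1/2}X$. Then $K=D^{-1/2}\Pi D^{-1/2}$ and $J=D^{-1/2}(I-\Pi)D^{1/2}$. This gives the norm bounds, the identity $J_{ij}J_{ji}=(I-\Pi)_{ij}^2$, and
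$$J_{ii}=D_{ii}^{-1}\min_z|D^{1/2}(e_i-Xz)|^2\ge\kappa^2(1-H_{ii}).$$
So $r_i$ increases in $\varepsilon_i$ with slope at least $\kappa^3$. Since $(1+x^2)f(x)$ is bounded, (A.4) follows.

Let a dot denote the derivative in a direction $v$. Then
$$\dot D=\operatorname{diag}(\psi''(r)\circ Jv),\qquad\dot K=-K\dot DK,\qquad\dot J=-K\dot DJ .$$
This proves (A.3), and all three matrices have Hilbert–Schmidt norm at most $C|v|$. In particular $|\dot a|\le C|v|$.

Taking $v=e_i$ gives $b_i=a_i^2t_i$ with $t_i=\sum_jK_{ij}J_{ji}^2\psi''(r_j)$. All rows and columns of $K$ and $J$ have norm at most $1/\kappa$. Hence $|t_i|\le C$, and by the Cauchy–Schwarz inequality
$$\dot t_i^{\,2}\le C\sum_j\big(\dot K_{ij}^2+\dot J_{ji}^2+J_{ji}^2(Jv)_j^2\big).$$
Summation over $i$ gives $|\dot t|\le C|v|$. □

The following decomposition is the central device. For $g\in C_c^\infty$ put $\bar g(x)=\int_{-\infty}^xg$ and $u_i=a_i\bar g(r_i)$. Then $\partial_iu_i=g(r_i)+b_i\bar g(r_i)$. With $\zeta$ as in (A.2), we obtain
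$$\sum_ig(r_i)=B-\zeta,\qquad B=\sum_i\bar g(r_i)\big(a_iV'(\varepsilon_i)-b_i\big). \tag{A.5}$$
By Lemma A.1,
$$|\nabla B|^2\le C\sum_i(1+\varepsilon_i^2)\big(g(r_i)^2+\bar g(r_i)^2\big). \tag{A.6}$$
No derivative of $g$ appears in this bound.

**Lemma A.2** *Let $g\in C_c^\infty$, and put $\alpha_m=\|g\|_{L^m(\mathbb R)}$. Then $\operatorname{Var}G_n[g]\le C(\alpha_1+\alpha_2)^2$. If $g\ge0$, then*
$$\operatorname{Var}G_n[g]\ge\int g^2\,d\bar F_n-C\alpha_1(\alpha_1+\alpha_2).$$

**Proof:** We have $|\bar g|\le\alpha_1$, so $|u|^2\le Cn\alpha_1^2$. By (A.4) and (A.6), $E|\nabla B|^2\le Cn(\alpha_1+\alpha_2)^2$. The two terms of
$$\nabla u=\operatorname{diag}(a\circ g(r))J+\operatorname{diag}(\bar g(r))\nabla a$$
have expected squared Hilbert–Schmidt norms at most $Cn\alpha_2^2$ and $Cn\alpha_1^2$. The upper bound now follows from (A.1), (A.2) and (A.5). Moreover,
$$E\zeta^2=E\sum_{i,j}a_ia_jJ_{ij}J_{ji}\,g(r_i)g(r_j)+O\big(n\alpha_1(\alpha_1+\alpha_2)\big).$$
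If $g\ge0$, every summand is non-negative, and the diagonal terms equal $g(r_i)^2$. It remains to use $\operatorname{Var}(B-\zeta)\ge E\zeta^2-2E[u^T\nabla B]$. □

Fix a distribution function $\Lambda$ with an even $C^\infty$ density $\lambda$ supported in $[-1,1]$. Put
$$\ell_{y,\delta}(w)=\int w(y-\delta t)\lambda(t)\,dt,\qquad G_n^\delta(y)=\ell_{y,\delta}(G_n)=G_n\big[\Lambda((y-\cdot)/\delta)\big].$$

**Lemma A.3** *For $1/n\le\delta\le1$,*
$$\Big\|\sup_y|G_n(y)-G_n^\delta(y)|\Big\|_4\le C\big(\delta^{1/8}+n^{-1/24}\log(n+1)\big).$$

**Proof:** *Close pairs.* Fix $i$, and let $r^0$ be the residual vector obtained after replacing $\varepsilon_i$ by $0$. Since $|r-r^0|\le C|\varepsilon_i|$, at most $C\varepsilon_i^2n^{2/3}$ indices $j$ satisfy $|r_j-r_j^0|>n^{-1/3}$. As $r^0$ does not depend on $\varepsilon_i$, (A.4) gives $P(|r_i-r_j^0|\le2\delta+n^{-1/3})\le C(\delta+n^{-1/3})$. Hence, for all $\delta>0$,
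$$n^{-2}\sum_{i,j}P(|r_i-r_j|\le2\delta)\le C(\delta+n^{-1/3}). \tag{A.7}$$

*One scale.* Let $w\in C^\infty$ be supported in $[-1,1]$ with $\int w=0$. Let $0<\delta\le1$ and $g=w((y-\cdot)/\delta)$. Both $g$ and $\bar g$ vanish outside $[y-\delta,y+\delta]$, and $|\bar g|\le C\delta$, $|g'|\le C/\delta$. Put
$$A=\sqrt n\,G_n[g],\qquad Q_y=\sum_i(1+\varepsilon_i^2)I\{|r_i-y|\le\delta\}.$$
Then $|\nabla B|^2\le CQ_y$ and $|u^T\nabla A|\le C|\bar g(r)|\,|g'(r)|\le CQ_y$. By (A.5), (A.2) and (A.1),
$$EA^4=E[A^3(B-EB)]-3E[A^2u^T\nabla A]\le C\|A\|_4^3\|Q_y\|_2^{1/2}+C\|A\|_4^2\|Q_y\|_2 .$$
Thus $EA^4\le CEQ_y^2$. Next,
$$\int Q_y^2\,dy\le2\delta\sum_{i,j}(1+\varepsilon_i^2)(1+\varepsilon_j^2)I\{|r_i-r_j|\le2\delta\}.$$
By the Cauchy–Schwarz inequality and (A.7), the process $R(y)=G_n[w((y-\cdot)/\delta)]$ therefore satisfies
$$E\int R^4\,dy\le C\delta(\delta+n^{-1/3})^{1/2}.$$
The same bound holds for $\delta R'$, which corresponds to $w'$. From $\sup R^4\le4\int|R|^3|R'|$ and Hölder's inequality we get
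$$\big\|\sup_y|R(y)|\big\|_4\le C(\delta+n^{-1/3})^{1/8}. \tag{A.8}$$

*All scales.* The odd function $w(t)=\Lambda(2t)-\Lambda(t)$ gives $R=G_n^{\delta/2}-G_n^\delta$. Summing (A.8) over $\delta,\delta/2,\dots$ down to a scale $\delta_*\in[n^{-2}/2,n^{-2}]$ yields the asserted bound for $G_n^{\delta_*}-G_n^\delta$. By monotonicity of $\widehat F_n$, and because $\bar F_n$ is $C$-Lipschitz by (A.4),
$$G_n^{\delta_*}(y-\delta_*)-C\sqrt n\,\delta_*\le G_n(y)\le G_n^{\delta_*}(y+\delta_*)+C\sqrt n\,\delta_* .$$
Finally, $|G_n^\delta(y\pm\delta_*)-G_n^\delta(y)|\le C\sqrt n\,\delta_*/\delta\le Cn^{-1/2}$. □

The next lemma is a qualitative second order Poincaré inequality in the spirit of Chatterjee (2009).

**Lemma A.4** *Let $\Psi_n$ be centred $C^2$ functions of $\varepsilon$ with derivatives of polynomial growth. Suppose that $\|\nabla\Psi_n\|_4=O(1)$, and that $\|\nabla^2\Psi_n\|_{op}$ and $\max_j|\partial_j\Psi_n|$ tend to zero in $L^4$. If $\operatorname{Var}\Psi_n\to\sigma^2$, then $\Psi_n$ converges in distribution to $\mathcal N(0,\sigma^2)$.*

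**Proof:** Let $P_t$ be the semigroup of $n$ independent diffusions $d\xi_t=-V'(\xi_t)\,dt+\sqrt2\,dB_t$. It is reversible for the law of $\varepsilon$, and (A.1) gives $\|P_T\Psi_n\|_2\le Ce^{-T/C}$. Also,
$$E[(\Psi_n-P_T\Psi_n)A]=\int_0^TE[(\nabla P_t\Psi_n)^T\nabla A]\,dt . \tag{A.9}$$
The derivative of $\xi_t$ with respect to its starting point is $\exp(-\int_0^tV''(\xi_s)\,ds)$. By [B 3], this derivative and the second one are bounded by $C_T$ for $t\le T$. Hence
$$|\nabla P_t\Psi_n|\le C_TP_t|\nabla\Psi_n|,\qquad \|\nabla^2P_t\Psi_n\|_{op}\le C_TP_t\big(\|\nabla^2\Psi_n\|_{op}+\max_j|\partial_j\Psi_n|\big).$$
It follows that $\Gamma_n=\int_0^T(\nabla P_t\Psi_n)^T\nabla\Psi_n\,dt$ satisfies $\|\nabla\Gamma_n\|_2\to0$, so $\operatorname{Var}\Gamma_n\to0$.

Taking $A=\Psi_n$ in (A.9) gives $E\Gamma_n=\sigma^2+O(e^{-T/C})+o(1)$. Now take $A=e^{is\Psi_n}$, and let first $n$ and then $T$ tend to infinity. The characteristic function $\chi_n$ of $\Psi_n$ satisfies $\chi_n'(s)=-s\sigma^2\chi_n(s)+o(1)$ locally uniformly, which proves the lemma. □

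**Lemma A.5** **(a)** $E|r-\varepsilon|^2\le Cp\,E\psi^2(\varepsilon_1)$. *This holds for every error law with finite variance and $E\psi(\varepsilon_1)=0$.*

**(b)** *If $\varphi$ is Lipschitz and $E\varphi(\varepsilon_1)=0$, then $E|K\varphi(r)|^2\le C_\varphi\,p$.*

**(c)** *If $g\in C^2$ and $g''$ is bounded, then*
$$\sup_\vartheta\Big|\frac{\partial}{\partial\vartheta}\int g\,d(\bar F_{n,\vartheta}-F_\vartheta)\Big|\le C_g(p/n)^{1/4}.$$

**Proof:** The vector $z=\varepsilon-r$ lies in the range of $X$. Therefore
$$\kappa|z|^2\le z^T(\psi(\varepsilon)-\psi(r))=z^TH\psi(\varepsilon),$$
which gives (a). Since $K=KH$, we have $|K\varphi(r)|\le C_\varphi|z|+C|H\varphi(\varepsilon)|$, which gives (b).

For (c) consider one coordinate of $\vartheta$, and put $\tau=-f^{-1}\partial F_\vartheta/\partial\vartheta$. Then $s=V'\tau-\tau'$. The function $\tau$ has polynomial growth uniformly in $\vartheta$, because $f(x+t)\le e^{-\kappa t}f(x)$ for $x\ge1/\kappa$, $t\ge0$, and similarly on the left. By (A.2), the derivative in question equals
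$$\frac1nE\big[(g'(r)-g'(\varepsilon))^T\tau(\varepsilon)\big]-\frac1nE\big[g'(r)^TK(\psi'(r)\circ\tau(\varepsilon))\big].$$
The first term is $O(\sqrt{p/n})$ by (a).

For the second term, note that $E[\psi'\tau]=E[\psi s]=\partial E_\vartheta[\psi]/\partial\vartheta=0$. Hence $E|H(\psi'\tau)(\varepsilon)|^2\le Cp$. Moreover,
$$E\big|(\psi'(r)-\psi'(\varepsilon))\circ\tau(\varepsilon)\big|^2\le CE\sum_i|z_i|\tau(\varepsilon_i)^2\le C\sqrt{pn}.$$
Together with $E|g'(r)|^2\le C_gn$, this proves (c). □

### A.2 Proof of Proposition 2.1

**(a)** Case 1 is trivial. In the other cases we show that $\max_i|(K\varphi(r))_i|=o_P(\sqrt n)$ for every Lipschitz function $\varphi$.

In case 2, use $|(K\varphi(r))_i|\le\kappa^{-1}H_{ii}^{1/2}|\varphi(r)|$.

In case 3, $K\psi'(r)=KD\mathbf 1=\mathbf 1$. With $\omega=E\varphi(\varepsilon_1)/E\psi'(\varepsilon_1)$, Lemma A.5(b) gives
$$E|K\varphi(r)-\omega\mathbf 1|^2\le C_\varphi\,p . \tag{A.10}$$

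In case 4 the estimation problem splits into the blocks $I$, and $|(K\varphi(r))_i|^2\le C(\#I+\sum_{j\in I}\varepsilon_j^2)$ for $i\in I$. This is $o_P(n)$ uniformly in $I$, because $\sum_{j\in I}\varepsilon_j^2\le R^2\,\#I+\sum_{j=1}^n\varepsilon_j^2I\{|\varepsilon_j|>R\}$ for every $R$.

In case 5 take $\beta=0$ and write $l=\log n$. Let $\beta^i$ be the estimator computed without observation $i$, and put
$$r^i=\varepsilon-X\beta^i,\qquad A_i=\sum_{j\ne i}\psi'(r_j^i)x_jx_j^T,\qquad z^i=A_i^{-1}\sum_{j\ne i}x_j\varphi(r_j^i).$$
The bounds below hold simultaneously for all $i$ with probability tending to one. We have $|\varepsilon|^2\le Cn$ and $\max_j|\varepsilon_j|\le Cl$. By [B 1], $\sum_{j\ne i}x_jx_j^T\succeq\kappa X^TX$. Consequently
$$|\beta^i|+|z^i|\le C,\qquad\sum_{j\ne i}(x_j^Tz^i)^2\le Cn,\qquad x_j^TA_i^{-1}x_j\le C,\qquad|A_i^{-1}x_j|\le Cn^{-1/2}.$$
The vectors $\beta^i$, $z^i$ and $A_i^{-1}x_j$ $(j\ne i)$ are independent of $x_i$. A union bound gives
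$$|r_i^i|+|x_i^Tz^i|\le Cl,\qquad\max_{j\ne i}|x_i^TA_i^{-1}x_j|\le Cl\,n^{-1/2}.$$

Let $t$ solve $t=\psi(r_i^i-t\,x_i^TA_i^{-1}x_i)$, so that $|t|\le Cl$, and put $\tilde r=r^i-tXA_i^{-1}x_i$. Taylor expansion of the coordinates $j\ne i$ gives $X^T\psi(\tilde r)=X^Te$ with $|e|\le Cl^4n^{-1/2}$. Since $\tilde r-r$ lies in the range of $X$, we have $\kappa|\tilde r-r|^2\le(\tilde r-r)^Te$. Therefore
$$\max_{j\ne i}|r_j-r_j^i|\le Cl^4n^{-1/2},\qquad|r_i|\le Cl .$$
By the definition of $z^i$, we have $K\varphi(r)-Xz^i=Ke'$, where $e_i'=\varphi(r_i)-\psi'(r_i)x_i^Tz^i$ and
$$e_j'=\varphi(r_j)-\varphi(r_j^i)-\big(\psi'(r_j)-\psi'(r_j^i)\big)x_j^Tz^i\qquad(j\ne i).$$
Thus $|e'|\le Cl^4$, and $\max_i|(K\varphi(r))_i|\le Cl^4$.

Along a subsequence, the corresponding conditional probabilities given $X$ converge almost surely for countably many $\varphi$. This suffices, because $C_c^\infty$ is separable in the supremum norm and $|K\varphi(r)|\le C\sqrt n\|\varphi\|_\infty$.

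**(b)** In case 1, $\mu_n(\vartheta)=(1-p/n)\operatorname{Var}_\vartheta(\varepsilon_1)$.

In case 2 write $\varepsilon=\vartheta\eta$. The function $A(\vartheta)=\sum_iq(r_i)=\min_b\sum_iq(\vartheta\eta_i-x_i^Tb)$ is convex, and $A(0)=0$. Its slope to the right of $\vartheta$ is therefore at least $A(\vartheta)/\vartheta\ge\kappa\vartheta|(I-H)\eta|^2/2$. The expectation of this bound is at least $\kappa\vartheta(n-p)\operatorname{Var}(\eta_1)/2$.

Case 3 follows from Lemma A.5(c) and the convexity of $\Theta$. □

### A.3 Proof of Theorem 2.2

*Step 1: tightness.* By (A.1) and (A.3), $\operatorname{Var}G_n[g]\le C\int(g')^2\,d\bar F_n$. Hence, for fixed $\delta\le1$ and all $R\ge0$,
$$E\int_{|y|>R}\big(G_n^\delta(y)^2+(G_n^\delta)'(y)^2\big)\,dy\le\frac{C_\delta}n\sum_iP(|r_i|>R-1)\le\frac{C_\delta}{1+R^2},$$
where we used $E|r|^2\le Cn$. Thus $G_n^\delta$ is tight in $C_0$, and $E\|G_n^\delta\|_\infty^2\le C_\delta$. With Lemma A.3 this proves (a). It also shows that $G_{n,\vartheta_n}$ is asymptotically tight under $P_{\vartheta_n}$, with limit points in $C_0$, for every sequence $\vartheta_n\in\Theta$.

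*Step 2: smooth statistics.* Work under $P_\vartheta$. Let $\Phi_n^1,\Phi_n^2,\dots$ enumerate the following statistics:

- $G_n^\delta(y)$, for rational $y$ and $\delta=2^{-m}$;
- the components of $G_n[q]$;
- $n^{-1/2}\sum_i(\sigma(\varepsilon_i)-E\sigma(\varepsilon_i))$, for $\sigma$ in a countable subset of $C_c^\infty$ that is dense in $L^2(F_\vartheta)$.

By (A.3), $|\nabla\Phi_n^l|+\|\nabla^2\Phi_n^l\|_{HS}\le C_l(1+|\varepsilon|/\sqrt n)$. By [B 4], $\|\nabla^2\Phi_n^l\|_{op}\to0$ in probability, and hence in every $L^m$. Put $m_{nj}^l=E\partial_j\Phi_n^l$. Then (A.1) gives
$$\sum_jE(\partial_j\Phi_n^l-m_{nj}^l)^4\le CE\big[\|\nabla^2\Phi_n^l\|_{op}^2\|\nabla^2\Phi_n^l\|_{HS}^2\big]\to0 . \tag{A.11}$$

Choose weights $w_l>0$ with $\sum_lw_l\sum_j(m_{nj}^l)^2\le1$ for all $n$. Relabel the observations so that $\sum_lw_l(m_{nj}^l)^2$ is non-increasing in $j$. Then $|m_{nj}^l|\le(w_lj)^{-1/2}$.

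Pass to a subsequence along which $m_{nj}^l\to c_j^l$ for all $j$ and $l$. We have $\sum_j(c_j^l)^2<\infty$. Let $j_n\to\infty$ so slowly that
$$\sum_{j\le j_n}E(\partial_j\Phi_n^l-c_j^l)^2\to0\quad\text{for every }l, \tag{A.12}$$
and define
$$\Psi_n^l=\Phi_n^l-\sum_{j\le j_n}c_j^l(\varepsilon_j-E\varepsilon_j).$$
By (A.11) and (A.12), $\max_j|\partial_j\Psi_n^l|\to0$ in $L^4$. Along a further subsequence all covariances of the $\Psi_n^l$ converge. Lemma A.4, applied to linear combinations, shows that $(\Psi_n^l)_l$ converges to a centred Gaussian family $(Z^l)_l$.

By (A.12) and the Poincaré inequality in the first $j_n$ coordinates, $\Psi_n^l-E[\Psi_n^l\mid\varepsilon_j,\ j>j_n]\to0$ in $L^2$. Hence, jointly,
$$(\varepsilon_j)_j\Rightarrow(\eta_j)_j,\qquad\Phi_n^l\Rightarrow Z^l+\sum_jc_j^l(\eta_j-E\eta_j), \tag{A.13}$$
with $(\eta_j)$ independent of $(Z^l)$.

For statistics of the third kind all $c_j^l$ vanish. By approximation in $L^2$, the score $L_n=n^{-1/2}\sum_is_\vartheta(\varepsilon_i)$ converges jointly with (A.13) to a vector $L$. The family $((Z^l)_l,L)$ is Gaussian and independent of $(\eta_j)$.

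*Step 3: the limit process.* The countably many functionals $\ell_{y,\delta}$ of Step 2 separate the points of $C_0$, so they generate its Borel $\sigma$-field. By Step 1, $(G_n,G_n[q])$ therefore converges, jointly with $L_n$ and $(\varepsilon_j)$, to a square integrable element $\mathbf W=(W,W_q)$ of $C_0\times\mathbb R^k$.

Put $\mathbf c_j=E[\mathbf W(\eta_j-E\eta_j)]/\operatorname{Var}\eta_j$. Applying the separating functionals and (A.13) shows that
$$E[\mathbf W\mid\eta_1,\dots,\eta_m]=\sum_{j\le m}\mathbf c_j(\eta_j-E\eta_j).$$
This closed martingale converges almost surely in norm. The remainder has the coordinates $Z^l$, so it is Gaussian and independent of $(\eta_j)$. Thus
$$\mathbf W=\mathbf Z+\sum_j\mathbf c_j(\eta_j-E\eta_j). \tag{A.14}$$
If [B 4] holds without the factor $\psi''$, then (A.3) gives $\max_j|\partial_jG_n^\delta(y)|\to0$ in mean. In that case the $C_0$-components of all $\mathbf c_j$ vanish.

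*Step 4: local parameters.* It suffices to consider $\vartheta_n=\vartheta+h_n/\sqrt n$ with $h_n\to h$. By [B 3] the model is locally asymptotically normal with central sequence $L_n$ [van der Vaart (1998), Lemma 7.6 and Theorem 7.2]. By Le Cam's third lemma, the limit of $(\Phi_n^l)_l$ under $P_{\vartheta_n}$ is the limit in (A.13) tilted by a density proportional to $e^{h^TL}$. This only adds the constants $E[Z^lL^T]h$.

By (A.1), the variances of $\Phi_n^l$ under $P_{\vartheta_n}$ are bounded. Hence the means converge to these constants. After centring at their $P_{\vartheta_n}$-means, the statistics therefore have the limit (A.13) again. With Step 1,
$$(G_{n,\vartheta_n},G_{n,\vartheta_n}[q])\Rightarrow\mathbf W\quad\text{under }P_{\vartheta_n}. \tag{A.15}$$
This proves (b).

For later use put $\dot W=E[WL^T]$ and $M=E[W_qL^T]$. Then
$$\sqrt n(\bar F_{n,\vartheta_n}-\bar F_{n,\vartheta})\to\dot Wh\ \text{ uniformly},\qquad\sqrt n(\mu_n(\vartheta_n)-\mu_n(\vartheta))\to Mh . \tag{A.16}$$
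The second relation has just been shown. In the first, the left side is the non-random difference $G_{n,\vartheta}-G_{n,\vartheta_n}$. Both terms are asymptotically tight under $P_{\vartheta_n}$, the first by contiguity. So the difference is relatively compact with limit points in $C_0$, and the functionals $\ell_{y,\delta}$ identify the limit.

*Step 5: part (c).* Let $g=\Lambda((y-\cdot)/\delta)$ and $\omega=Eg'(\varepsilon_1)/E\psi'(\varepsilon_1)$. By (A.10) and Lemma A.5(a),
$$E\big|J^Tg'(r)-(g'-\omega\psi')(\varepsilon)\big|^2\le C_g\,p .$$
By (A.1), $G_n[g]$ differs from $n^{-1/2}\sum_i(g(\varepsilon_i)-Eg(\varepsilon_i)-\omega\psi(\varepsilon_i))$ by $O(\sqrt{p/n})$ in $L^2$. Since $Eg'(\varepsilon_1)=-\ell_{y,\delta}(f)$, every $\ell_{y,\delta}$ applied to the remainder in (c) tends to zero in probability. The remainder is asymptotically tight with limit points in $C_0$, so it tends to zero uniformly. □

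### A.4 Proof of Theorem 2.3

By [B 5], $|\widehat\vartheta-\vartheta|\le2\kappa^{-1}n^{-1/2}|G_{n,\vartheta}[q]|$. By Theorem 2.2(a), the derivative $\partial\bar F_{n,\vartheta}(y)/\partial\vartheta=E_\vartheta[G_{n,\vartheta}(y)L_n]$ is uniformly bounded. Hence, for large $n$,
$$\sup_{\vartheta\in\Theta}E_\vartheta\big[n|\widehat\vartheta-\vartheta|^2+\|\widetilde S_n\|_\infty^2\big]\le C . \tag{A.17}$$
The law of the residuals does not depend on $\beta$. So the conditional law of any bootstrap statistic is the law of the original statistic under the parameter $\widehat\vartheta$. For (a)–(c) it suffices to argue along the subsequence of Section A.3.

**(a)** The convergence in (A.16) holds for all convergent sequences $h_n$, so it is locally uniform in $h$. By [B 5], the matrix $M$ is invertible. The definition of $\widehat\vartheta$ and (A.17) then give, under $P_{\vartheta_n}$,
$$\sqrt n(\widehat\vartheta-\vartheta_n)=M^{-1}G_{n,\vartheta_n}[q]+o_P(1).$$
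With (A.15) and (A.16),
$$\widetilde S_n=G_{n,\vartheta_n}-\dot WM^{-1}G_{n,\vartheta_n}[q]+o_P(1)\Rightarrow U:=W-\dot WM^{-1}W_q . \tag{A.18}$$
The limit does not depend on $h$. Hence the $d_{BL}$-distance between $\mathcal L(U)$ and the law of $\widetilde S_n$ under $\vartheta+h/\sqrt n$ tends to zero uniformly for bounded $h$. Since $\sqrt n(\widehat\vartheta-\vartheta)=O_P(1)$, part (a) follows.

**(b)** By (a) and Pólya's theorem, it suffices to show that the law of $N(U)$ has no atoms.

We first show that $U$ is not almost surely zero. For $g\in C_c^\infty$ put $W[g]=-\int Wg'$, and define $\dot W[g]$ likewise. Then $\operatorname{Var}G_n[g]\to\operatorname{Var}W[g]$, because the fourth moments are bounded by (A.1).

Choose $R$ such that $\bar F_{n,\vartheta}$ gives mass at least $1/2$ to $[-R+1,R-1]$ for all $n$. Let $g_y=\lambda((y-\cdot)/\delta)$ with $\delta\le1$. The lower bound of Lemma A.2 and bounded convergence give
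$$\int_{-R}^R\operatorname{Var}W[g_y]\,dy\ge\frac\delta2\int\lambda^2-C_R\,\delta^{3/2}. \tag{A.19}$$
The upper bound of Lemma A.2 gives $|\dot W[g]|\le C_R\|g\|_{L^2}$ for $g$ supported in $[-R-1,R+1]$. For such $g$ we can therefore write $\dot W[g]=\int gv$ with a square integrable function $v$. Young's inequality yields
$$\int_{-R}^R|\dot W[g_y]|^2\,dy\le C_R\,\delta^2 .$$
If $U=0$ almost surely, then $\operatorname{Var}W[g]\le C|\dot W[g]|^2$. This contradicts (A.19) for small $\delta$.

Next, the Gaussian element $\mathbf Z$ in (A.14) is an almost surely convergent series with independent standard normal coefficients [see Ledoux and Talagrand (1991)]. Hence $U=\sum_j\xi_jv_j$ almost surely, with non-random $v_j\in C_0$ and independent, absolutely continuous $\xi_j$. Some $v_j$ is non-zero. Conditioning on the other coefficients gives $P(N(U)=0)=0$.

For $t>0$ we use a convexity argument of a familiar kind [see Davydov, Lifshits and Smorodina (1998)]. Put $U_m=\sum_{j>m}\xi_jv_j$. If $N(U_m)<t$, the convex function $x\mapsto N(U_m+\sum_{j\le m}x_jv_j)$ is smaller than $t$ at the origin. It therefore equals $t$ only on a Lebesgue null set. Thus
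$$P(N(U)=t)\le P(N(U_m)\ge t)\to0\qquad(m\to\infty).$$

**(c)** Put $\Delta_n(\vartheta)=\sqrt n(\bar F_{n,\vartheta}-F_\vartheta)$, so that $\widehat S_n=\widetilde S_n+\Delta_n(\widehat\vartheta)$. By (A.16),
$$\Delta_n(\vartheta+h/\sqrt n)-\Delta_n(\vartheta)\to\big(\dot W-\partial F_\vartheta/\partial\vartheta^T\big)h,$$
uniformly in $y$ and locally uniformly in $h$. By Lemma A.5(c), every $\ell_{y,\delta}$ vanishes on this limit, so the limit is zero. Hence $\widehat S_n-\Delta_n(\vartheta)\Rightarrow U$ under every sequence $\vartheta_n=\vartheta+O(n^{-1/2})$. The distance $d_{BL}$ is invariant under translations, and we conclude as in (a).

**(d)** The bound on $c^*_{1-\alpha}$ follows from (A.17) and Markov's inequality. Let $p=o(n)$. By Lemma A.5(a), $\widehat F_n\to F$ weakly in probability. By the same lemma and the boundedness of the densities, $\sup_{\vartheta'}\|\bar F_{n,\vartheta'}-F_{\vartheta'}\|_\infty\to0$. Since $\Theta$ is compact and $F\notin\mathcal F$, the quantity $\inf_{\vartheta'}N(\widehat F_n-\bar F_{n,\vartheta'})$ exceeds a positive constant with probability tending to one. □

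### A.5 Proof of Corollary 3.1

Let $v$ be the vector of approximation errors at the minimizing $b$. The residuals are those of a linear model with error vector $\varepsilon+v$. The squared Hellinger distance between the laws of $\varepsilon+v$ and $\varepsilon$ is at most $|v|^2E[V'(\varepsilon_1)^2]/4$, which tends to zero. So the laws of the residual vectors in the two models are asymptotically equal in total variation. The test statistics and their conditional bootstrap laws are the same functions of the residuals in both models. □

### A.6 Proof of Proposition 4.1

Assumptions [B 1]–[B 3] are immediate, and [B 4] and [B 5] follow from Proposition 2.1. Let $F_\vartheta^\circ$ be the distribution function of $(\varepsilon_1-\varepsilon_2)/2$, and put $d(\vartheta)=\|F_\vartheta^\circ-F_\vartheta\|_\infty$. Then
$$\|\Delta_n(\vartheta)\|_\infty=\frac{2p}{\sqrt n}\,d(\vartheta).$$
The function $d$ is Lipschitz. Its value at $0$ is the Kolmogorov distance between $\mathcal N(0,1)$ and $\mathcal N(0,1/2)$, which is smaller than $1/8$. Evaluation at $y=\vartheta/2$ gives $\liminf_{\vartheta\to\infty}d(\vartheta)\ge1/4$. Hence $d'(\vartheta)$ exists and is non-zero for some $\vartheta>0$, which we fix.

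Under $\vartheta_n=\vartheta+h/\sqrt n$ we have, uniformly for bounded $h$,
$$\Big|\|\widehat S_n\|_\infty-\|\Delta_n(\vartheta)\|_\infty-2\gamma d'(\vartheta)h\Big|\le\|\widetilde S_n\|_\infty+C\sqrt n|\widehat\vartheta-\vartheta_n|+o(1).$$
By (A.17), the expectation of the right side is at most $C+o(1)$, where $C$ does not depend on $h$.

Choose $h_0$ large. By Markov's inequality, for large $n$ and all $h\in[h_0,h_0+1]$, the laws of $\|\widehat S_n\|_\infty$ under $\vartheta$ and under $\vartheta_n$ give mass at least $7/8$ to two intervals which are at distance at least one. Their bounded Lipschitz and Kolmogorov distances are then at least $3/4$.

Finally, $|r|^2$ is a sum of independent terms, so $\sqrt n(\widehat\vartheta-\vartheta)$ has a non-degenerate normal limit. It therefore falls into $[h_0,h_0+1]$ with positive limiting probability. □

## References

D. Bakry, I. Gentil and M. Ledoux (2014). Analysis and Geometry of Markov Diffusion Operators. Springer.

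P. C. Bellec and Y. Shen (2022). Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning. Conference on Learning Theory; arXiv:2107.05143.

P. C. Bellec and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Ann. Statist. 49, 1864–1903.

R. Beran (1997). Diagnosing bootstrap success. Ann. Inst. Statist. Math. 49, 1–24.

S. G. Bobkov and F. Götze (2010). Concentration of empirical distribution functions with applications to non-i.i.d. models. Bernoulli 16, 1385–1414.

S. Chatterjee (2007). Stein's method for concentration inequalities. Probab. Theory Related Fields 138, 305–321.

S. Chatterjee (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. Probab. Theory Related Fields 143, 1–40.

G. Chen and R. A. Lockhart (2001). Weak convergence of the empirical process of residuals in linear models with many parameters. Ann. Statist. 29, 748–762.

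Yu. A. Davydov, M. A. Lifshits and N. V. Smorodina (1998). Local Properties of Distributions of Stochastic Functionals. Amer. Math. Soc.

N. El Karoui (2013). Asymptotic behavior of unregularized and ridge-regularized high-dimensional robust regression estimators: rigorous results. arXiv:1311.2445.

N. El Karoui and E. Purdom (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. J. Mach. Learn. Res. 19.

C. Gouriéroux, A. Monfort and E. Renault (1993). Indirect inference. J. Appl. Econometrics 8, S85–S118.

E. V. Khmaladze and H. L. Koul (2004). Martingale transforms goodness-of-fit tests in regression models. Ann. Statist. 32, 995–1034.

H. L. Koul (2002). Weighted Empirical Processes in Dynamic Nonlinear Models, 2nd ed. Springer.

H. L. Koul and S. N. Lahiri (1994). On bootstrapping M-estimated residual processes in multiple linear regression models. J. Multivariate Anal. 49, 255–265.

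M. Ledoux and M. Talagrand (1991). Probability in Banach Spaces. Springer.

L. Lei, P. J. Bickel and N. El Karoui (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. Probab. Theory Related Fields 172, 983–1079.

C. Louart (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.

E. Mammen (1996). Empirical process of residuals for high-dimensional linear models. Ann. Statist. 24, 307–335.

N. Neumeyer, H. Dette and E.-R. Nagel (2004). Bootstrap tests for the error distribution in linear and nonparametric regression models. Technical report, Ruhr-Universität Bochum; published in Aust. N. Z. J. Stat. 48 (2006), 129–156.

N. Neumeyer and L. Selk (2025). Goodness-of-fit testing for the error distribution in functional linear models. arXiv:2511.23137.

N. Neumeyer and I. Van Keilegom (2019). Bootstrap of residual processes in regression: to smooth or not to smooth? Biometrika 106, 385–400.

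S. Portnoy (1986). Asymptotic behavior of the empiric distribution of M-estimated residuals from a regression model with many parameters. Ann. Statist. 14, 1152–1170.

M. Rudelson and R. Vershynin (2009). Smallest singular value of a random rectangular matrix. Comm. Pure Appl. Math. 62, 1707–1739.

R. D. Shah and P. Bühlmann (2018). Goodness-of-fit tests for high dimensional linear models. J. R. Stat. Soc. B 80, 113–135.

A. W. van der Vaart (1998). Asymptotic Statistics. Cambridge University Press.
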